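\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}

\title[Approximate Bertrand-Nash Equilibrium Prices]{Descending-Price Approaches to Computing Approximate Bertrand-Nash Equilibrium Prices Under Mixed-Logit Demand: Guarantees and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Prices are a $C$-equilibrium if no firm can multiply its profit by more than $C$ by changing its own prices. Consider Mixed Logit demand with an outside good, finite expected consumer surplus, and utility that is linear and decreasing in price. We prove that every such market with $F$ single-product firms has a $2F\log(eF)$-equilibrium in pure strategies, with no shape restriction on the random coefficients. No factor below $F-1$ can be guaranteed. With at most $J_*$ products per firm the upper bound is multiplied by $J_*$, and a factor of order $J_*^{1/3}$ can be necessary in a duopoly. If the price coefficient is fixed and the other coefficients have a log-concave density, a descending-price method computes a $150$-equilibrium for any number of firms and products. It uses two demand evaluations per product and logarithmically many more per firm.
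\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{SEC:Intro}

Predictions about mergers, new products, and regulation are often obtained by estimating a Mixed Logit demand model and solving for Bertrand-Nash equilibrium prices \citep{BLP95,Nevo00}. \cite{MS10,MS11} developed numerical methods for the second step, and their $\boldsymbol{\zeta}$-markup iteration is now a standard tool \citep{CG20}. These methods look for simultaneously stationary prices, which satisfy every firm's first-order conditions. \cite{MS10} point out three things that their analysis leaves open. Their existence results concern stationary prices rather than equilibria, they have no convenient test that a firm's profit is globally maximized, and they know of no general convergence proof for the iteration.

The known existence theorems for equilibrium restrict demand or ownership. \cite{CN91} treat single-product firms under a concavity condition on the density of tastes. \cite{AAF13} treat single-product firms that hold less than half of every market segment. Results for multi-product firms cover simple Logit and related aggregative demand systems \citep{MS10b,NS18}. Some restriction is needed, because pure equilibria can fail to exist when loyal customers are mixed with shoppers \citep{Varian80}.

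This article asks how close to equilibrium one can always get, and how. Prices are called a {\em $C$-equilibrium} if no change in a firm's own prices, however large, multiplies its profit by more than $C$. There are $F$ firms, each with at most $J_*$ products. In this introduction utility is linear and decreasing in price, there is an outside good, and expected consumer surplus is finite.

The main result needs no further assumption on the random coefficients: a $C$-equilibrium exists with $C=2J_*F\log(eF)$ (Theorem \ref{THM:Existence}). The price coefficient may be random and correlated with other tastes, and the mixing distribution may be discrete. For single-product firms this bound is optimal up to the logarithm, since no factor below $F-1$ can be guaranteed (Example \ref{EX:Crowd}). The factor must also grow polynomially with $J_*$, even for two firms (Example \ref{EX:Duopoly}). Thus no method can promise a constant factor for all Mixed Logit models.

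Two finite methods come with global guarantees. The first applies when price coefficients are bounded above and away from zero and willingness to pay is bounded, as in every finite-sample simulator. It reaches a factor $2.2F\log(eN)$ in $O(F^2N)$ demand evaluations, where $N$ measures the range of relevant markups in units of utility (Theorem \ref{THM:Target}). The second applies when the price coefficient is fixed and the other coefficients have a log-concave density, for instance a normal one. It reaches the factor $150$ for any number of firms and products (Theorem \ref{THM:Clock}). A variant reaches any factor above $2$ for single-product firms (Proposition \ref{PROP:Single}).

We know of no earlier bounds of this kind for Mixed Logit price competition. The closest computational work concerns exact equilibria among single-product vendors \citep{CCK15}, the hardness of mixed equilibria in Bertrand networks \citep{HS26}, and one firm's pricing problem under a finite mixture of Logits \citep{GB22,ZHT26}. Several ingredients are borrowed. \cite{CFGS11} compute approximate pure equilibria of congestion games by settling players in decreasing order of scale. Consumer surplus serves as a Lyapunov function for price adjustment in \cite{Ausubel06}, and geometrically shrinking price scales appear in \cite{Bertsekas88}. The logarithmic loss from charging a single price is familiar from \cite{GHK05}. Our examples build on the model of \cite{Varian80}.

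These are worst-case guarantees. The multi-product factors are far too large for the computed prices to replace an exact equilibrium in a counterfactual study, when one can be found. We also do not close the logarithmic gap between the upper and lower bounds.

\section{A Technical Framework}
\label{SEC:Framework}

This section sets out the model and proves the existence theorem. Table \ref{TAB:Assumptions} lists the assumptions.

\begin{table}[ht]
\caption{Assumptions and their uses.}
\label{TAB:Assumptions}
\begin{tabular}{cl}
Assumption & Purpose \\ \hline
\ref{ASS:Utility} & To relate profits to consumer surplus. Maintained throughout. \\
\ref{ASS:Bounded} & To confine markups to a finite grid in Theorem \ref{THM:Target}. \\
\ref{ASS:LogConcave} & To make choice probabilities log-concave in Section \ref{SEC:Clock}. \\ \hline
\end{tabular}
\end{table}

\subsection{Consumers, Products, and Choice Probabilities}

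There are $J$ products. Firm $f\in\{1,\dotsc,F\}$ offers the nonempty set $\set{J}_f$, these sets partition the products, and $J_*=\max_f|\set{J}_f|$. Product $j$ has constant unit cost $c_j$, price $p_j$, and markup $m_j=p_j-c_j\geq0$. All functions of prices are written as functions of markups. We write $m_j=\infty$ when product $j$ is withdrawn, and $z_+=\max\{z,0\}$.

Individual characteristics $\bt$ have distribution $\mu$. An individual obtains utility $u_j(\bt,m_j)+\varepsilon_j$ from product $j$ and $\varepsilon_0$ from the outside good. The $\varepsilon$'s are i.i.d.\ standard extreme value variables, independent of $\bt$. The choice probabilities are therefore
\begin{equation}
\label{EQN:Choice}
P_j(\vec{m})=\int\frac{e^{u_j(\bt,m_j)}}{1+\sum_l e^{u_l(\bt,m_l)}}\,d\mu(\bt).
\end{equation}

\subsection{Utility Specification}

\begin{assumption}
\label{ASS:Utility}
Each $u_j(\bt,\cdot)$ is finite and continuously differentiable. There are a positive function $\alpha(\bt)$ and a constant $r\geq1$ such that
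\[
\alpha(\bt)\leq-(Du_j)(\bt,m)\leq r\,\alpha(\bt)
\]
for all $j$, all $m\geq0$, and $\mu$-a.e.\ $\bt$. The function
\[
W(\vec{m})=\int\frac{1}{\alpha(\bt)}\log\Big(1+\sum_j e^{u_j(\bt,m_j)}\Big)d\mu(\bt)
\]
is finite at $\vec{m}=\vec{0}$.
\end{assumption}

The case $r=1$ is utility that is linear in price, with a random coefficient common to all products. Then $W$ is expected consumer surplus. It is finite, for example, when $\alpha$ is lognormal and the other coefficients are normal or lognormal. The constant $r$ compares slopes for the {\em same} individual, so it does not limit heterogeneity across individuals. Taking $r>1$ admits product-specific price coefficients and bounded curvature in price. The logarithmic income term of \cite{BLP95} is not covered.

It is convenient to measure utility in money. Set
\[
X_j(m)=\frac{u_j(\bt,m)+\varepsilon_j-\varepsilon_0}{\alpha(\bt)}.
\]
This random function has slope in $[-r,-1]$. An individual buys the product with the largest $X_j(m_j)$ if that value is positive, and ties have probability zero. The formula for the mean of a maximum of extreme value variables gives
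\[
W(\vec{m})=\Expect\big(\max_jX_j(m_j)\big)_+.
\]

\subsection{Profits and Approximate Equilibrium}

Firm $f$'s profit is $\hat{\pi}_f(\vec{m})=\sum_{j\in\set{J}_f}m_jP_j(\vec{m})$. For $C\geq1$, finite markups $\vec{m}$ are a {\em $C$-equilibrium} if
\[
\hat{\pi}_f(\vec{m}_f',\vec{m}_{-f})\leq C\,\hat{\pi}_f(\vec{m})
\quad\text{for all } f \text{ and all } \vec{m}_f'\geq\vec{0}.
\]
A $1$-equilibrium is a Bertrand-Nash equilibrium. Deviations below cost need not be considered, because raising all negative markups to zero never lowers a firm's profit.

\begin{lemma}
\label{LEM:Surplus}
For all $\vec{m}_f'\geq\vec{0}$,
\[
\hat{\pi}_f(\vec{m}_f',\vec{m}_{-f})\leq W(\vec{0},\vec{m}_{-f})-W(\boldsymbol{\infty},\vec{m}_{-f}).
\]
\end{lemma}

\begin{proof}
Let $b=(\max_{l\notin\set{J}_f}X_l(m_l))_+$. An individual who buys $j\in\set{J}_f$ has $X_j(0)-m_j'\geq X_j(m_j')\geq b$. The markup collected from any individual is thus at most $(\max_{j\in\set{J}_f}X_j(0)-b)_+$. The mean of this variable is the stated bound.
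\end{proof}

\subsection{Existence of Approximate Equilibrium Prices}

Prices will be fixed for a few firms at a time. A {\em stage} consists of a nonempty set $\set{A}$ of {\em active} firms, together with fixed finite markups for the remaining, {\em settled}, firms. Within a stage, $\vec{y}\in[0,\infty)^{\set{A}}$ means that each active firm $f$ charges the markup $y_f$ on all its products. Let $R_f$ be the supremum of firm $f$'s profit, over all its markup vectors, when the other active firms are withdrawn. Call $\vec{y}$ {\em $C$-secure} if
\[
\vec{y}\neq\vec{0}
\quad\text{and}\quad
C\,\hat{\pi}_f(\vec{y})\geq R_f\ \text{ whenever } y_f>0.
\]

\begin{lemma}
\label{LEM:Settle}
Start with all firms active. In each stage choose a $C$-secure $\vec{y}$, and settle every firm with $y_f>0$ at that markup. After at most $F$ stages the result is a $C$-equilibrium.
\end{lemma}

\begin{proof}
Each stage settles at least one firm. By Eqn.\ (\ref{EQN:Choice}), a firm's profit is nondecreasing in its rivals' markups. Consider the stage in which $f$ is settled. The firms that remain active had markup zero in $\vec{y}$, so $f$'s final profit is at least $\hat{\pi}_f(\vec{y})$. A deviation from the final markups earns no more than it would if the other active firms of that stage were withdrawn. It therefore earns at most $R_f$.
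\end{proof}

It remains to find a group of firms that can all earn a substantial profit while every other active firm sells at cost. The key observation is that a firm that earns little while cutting its price also adds little to consumer surplus. If every firm earned little all the way down to cost, the surplus available at cost could not be accounted for.

\begin{theorem}
\label{THM:Existence}
Under Assumption \ref{ASS:Utility} there is a $C$-equilibrium with
\[
C=2J_*\,rF\log(erF)
\]
in which each firm charges a single markup on all its products.
\end{theorem}

\begin{proof}
By Lemma \ref{LEM:Settle} it suffices to find a $C$-secure vector in an arbitrary stage. Let $b$ be the largest of $0$ and the values $X_l(m_l)$ of the settled products. For $f\in\set{A}$ and $t\geq0$ define
\[
Z_f(t)=\max_{j\in\set{J}_f}X_j(t)-b,
\qquad
G(t)=\Prob\big(\max_{f\in\set{A}}Z_f(t)>0\big).
\]
The function $G$ is positive and continuous. Also $G(t)\leq\Prob(\max_jX_j(0)>t)$, so $W(\vec{0})<\infty$ implies $tG(t)\to0$ as $t\to\infty$. Hence $tG(t)$ has a maximizer $x>0$. Put $Q=G(x)$ and $R=xQ$. An active product with markup $t$ sells with probability at most $G(t)$, so
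\begin{equation}
\label{EQN:Rf}
R_f\leq J_*R\quad\text{for all } f\in\set{A}.
\end{equation}

Let $\set{B}$ be the event $\{\max_fZ_f(x)>0\}$, which has probability $Q$. For $\vec{y}\in[0,x]^{\set{A}}$ set
\[
\Psi(\vec{y})=\Expect\big[1_{\set{B}}\max_{f\in\set{A}}Z_f(y_f)\big],
\qquad
S_f(\vec{y})=\Prob\big(\set{B}\text{ and }Z_f(y_f)=\max_{g\in\set{A}}Z_g(y_g)\big).
\]
Both are continuous in $\vec{y}$. On $\set{B}$ the maximum is positive, so the firm attaining it makes a sale. Thus $\hat{\pi}_f(\vec{y})\geq y_fS_f(\vec{y})$. The bounds on the slopes of the $X_j$ give
\begin{equation}
\label{EQN:Psi}
\Psi(\vec{0})-\Psi(x\vec{1})\geq R,
\qquad
\Psi(\vec{y}-s\vec{e}_f)-\Psi(\vec{y})\leq rs\,S_f(\vec{y}-s\vec{e}_f)
\end{equation}
for $0<s\leq y_f$. The second inequality holds because the maximum changes only if $f$ attains it after the cut, and then it changes by at most $rs$.

Let $K=2rF\log(erF)$ and $\rho=R/K$. Define
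\[
h(y)=\int_0^y\min\Big\{\frac{5Q}{4},\frac{\rho}{t}\Big\}dt,
\qquad
\Phi(\vec{y})=\Psi(\vec{y})+r\sum_{f\in\set{A}}h(y_f).
\]
Then
\[
\frac{h(x)}{\rho}=1+\log\frac{5K}{4}
=1+\log\frac52+\log(rF)+\log\big(1+\log(rF)\big)<2\log(erF).
\]
Hence $rFh(x)<R$. The first inequality in Eqn.\ (\ref{EQN:Psi}) now shows that $\Phi(x\vec{1})<\Phi(\vec{0})$.

Let $\vec{y}$ minimize $\Phi$ over $[0,x]^{\set{A}}$. We have just seen that $\vec{y}\neq\vec{0}$. If $y_f>0$ and $0<s\leq y_f$, the second inequality in Eqn.\ (\ref{EQN:Psi}) and the concavity of $h$ give
\[
0\leq\frac{\Phi(\vec{y}-s\vec{e}_f)-\Phi(\vec{y})}{rs}
\leq S_f(\vec{y}-s\vec{e}_f)-\min\Big\{\frac{5Q}{4},\frac{\rho}{y_f}\Big\}.
\]
Let $s\downarrow0$. Since $S_f\leq Q$, we must have $S_f(\vec{y})\geq\rho/y_f$. Therefore $\hat{\pi}_f(\vec{y})\geq R/K$, and Eqn.\ (\ref{EQN:Rf}) shows that $\vec{y}$ is $J_*K$-secure.
\end{proof}

Although each firm charges a single markup, the guarantee covers deviations that price every product separately.

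\section{Computational Methods}
\label{SEC:Methods}

This section turns the preceding argument into a finite iteration. Table \ref{TAB:Methods} compares it with the method of Section \ref{SEC:Clock}. Neither method solves a linear system.

\begin{table}[ht]
\caption{Methods for multi-product firms. $N$ and $M_0$ are defined in Sections \ref{SUBSEC:Target} and \ref{SUBSEC:ClockSetup}.}
\label{TAB:Methods}
\begin{tabular}{lccc}
Method & Assumptions & Factor & Demand evaluations \\ \hline
Target descent & \ref{ASS:Utility}, \ref{ASS:Bounded} & $2.2\,rF\log(eN)$ & $O(F^2N)$ \\
Markup clock & \ref{ASS:LogConcave} & $150$ & $O(J+F\log(\alpha M_0))$ \\ \hline
\end{tabular}
\end{table}

\subsection{Target Descent}
\label{SUBSEC:Target}

\begin{assumption}
\label{ASS:Bounded}
There are finite positive constants $\bar{\alpha}$ and $T$ such that, $\mu$-a.e.,
\[
\frac1T\leq\alpha(\bt)\leq\frac{\bar{\alpha}}{r}
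\qquad\text{and}\qquad
\sum_je^{u_j(\bt,T)}\leq1.
\]
\end{assumption}

Set $N=\lceil3\bar{\alpha}T\rceil$ and $C=2.2\,rF\log(eN)$. In a given stage, let $V(\vec{y})$ be the value of $W$ at $\vec{y}$ less its value with all active firms withdrawn. Target descent starts with all firms active and repeats the following steps until none is.
\begin{itemize}
\item[(1)] Set the profit target $\rho=V(\vec{0})/C$. Set $y_f=N/\bar{\alpha}$ for every active firm.
\item[(2)] While some active firm has $y_f>0$ and $\hat{\pi}_f(\vec{y})<\rho$, choose one and lower its markup by $1/\bar{\alpha}$.
\item[(3)] Settle every active firm with $y_f>0$.
\end{itemize}

\begin{theorem}
\label{THM:Target}
Under Assumptions \ref{ASS:Utility} and \ref{ASS:Bounded}, target descent stops after at most $NF(F+1)/2$ price cuts. It returns a $C$-equilibrium with $C=2.2\,rF\log(eN)$.
\end{theorem}

\begin{proof}
Lemma \ref{LEM:Surplus} gives $R_f\leq V(\vec{0})$. Thus Step (2) ends at a $C$-secure vector unless it ends at $\vec{0}$. We rule this out.

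When all active firms charge the markup $t$,
\[
V(t\vec{1})=\int\frac{\log(1+s(\bt,t))}{\alpha(\bt)}d\mu(\bt),
\qquad
s(\bt,t)=\frac{\sum_{j\text{ active}}e^{u_j(\bt,t)}}{1+\sum_{l\text{ settled}}e^{u_l(\bt,m_l)}}.
\]
Assumption \ref{ASS:Bounded} gives $s(\bt,T)\leq1$, and $s(\bt,t)\leq e^{-2}s(\bt,T)$ for $t\geq3T$. On $[0,1]$ we have $s\log2\leq\log(1+s)\leq s$. Since $e^{-2}/\log2<1/5$, the value of $V$ at the start of Step (2) is at most $V(T\vec{1})/5\leq V(\vec{0})/5$.

Suppose firm $f$ lowers its markup from $i/\bar{\alpha}$. Before the cut its profit is below $\rho$, so its total choice probability is below $\bar{\alpha}\rho/i$. A reduction by $t$ multiplies that probability by at most $e^{\bar{\alpha}t}$. During the cut $V$ grows at a rate of at most $r$ times that probability. The cut therefore raises $V$ by less than
\[
r\,\frac{\bar{\alpha}\rho}{i}\int_0^{1/\bar{\alpha}}e^{\bar{\alpha}t}dt=\frac{r(e-1)\rho}{i}.
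\]
Each firm makes at most one cut for each $i\in\{1,\dotsc,N\}$. The total increase in $V$ is thus less than
\[
rF(e-1)\rho\log(eN)=\frac{e-1}{2.2}V(\vec{0})<\frac45V(\vec{0}).
\]
So Step (2) never reaches $\vec{0}$, and Lemma \ref{LEM:Settle} applies. A stage has at most $N|\set{A}|$ cuts, and $|\set{A}|$ falls from each stage to the next.
\end{proof}

\subsection{Simulation}

In practice $\mu$ is replaced by a finite sample \citep{MS10}. A finite sample from a model satisfying Assumption \ref{ASS:Utility} satisfies that assumption almost surely. It also satisfies Assumption \ref{ASS:Bounded}, with $\bar{\alpha}$ and $T$ read off from the draws. Theorem \ref{THM:Target} therefore applies to the simulated market itself, for every sample size. The constant $N$ may grow with the sample, and the work is linear in $N$.

\section{The Markup Clock Method}
\label{SEC:Clock}

This section shows that log-concave tastes and a fixed price coefficient remove all dependence of the factor on the size of the market. The method fixes products in decreasing order of markup. When a markup $M$ is chosen, every rival's final price is already known to within $M$.

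\subsection{Log-Concavity and the Clock}
\label{SUBSEC:ClockSetup}

\begin{assumption}
\label{ASS:LogConcave}
$u_j(\bb,m)=\xi_j+\bb^\top\vec{x}_j-\alpha(c_j+m)$, where $\alpha>0$, $\xi_j$, and $\vec{x}_j$ are fixed and $\bt=\bb$ has a log-concave density.
\end{assumption}

This implies Assumption \ref{ASS:Utility} with $r=1$, and $X_j(m)=w_j-m$ where $w_j=X_j(0)$. A theorem of \cite{Prekopa73} states that integrating a log-concave function over some of its variables leaves a log-concave function of the rest. The Logit probability in Eqn.\ (\ref{EQN:Choice}) is jointly log-concave in $(\bb,\vec{m})$. Hence, for any set of offered products, each choice probability is log-concave in the whole vector of their markups. This use of Pr\'ekopa's theorem goes back to \cite{CN91}.

For $l\in\set{J}_f$, let $d_l^c(y)$ be the choice probability of $l$ when firm $f$ charges the markup $y$ on all its products and its rivals sell at cost. Choose $M_0$ such that
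\begin{equation}
\label{EQN:Start}
d_l^c(M_0)\leq d_l^c(0)/20\quad\text{for all } l.
\end{equation}
Fix $\gamma\in(0,1)$ and set $M_k=\gamma^kM_0$. Every product starts {\em open}. In round $k=0,1,\dotsc$ all open products carry the markup $M_k$. Some of them are then {\em closed}, and keep the markup $M_k$ for good. The method stops when all products are closed, and $\vec{m}$ denotes the final markups.

The closing rules use the following quantities. Let $\set{Z}$ be the current set of open products of firm $f$ in round $k$, and let $l\in\set{Z}$. Define $d_l(y)$ as the choice probability of $l$ when $f$ offers {\em only} $\set{Z}$, at the common markup $y$, and its rivals offer all their products at their round-$k$ markups. Define $d_l^*(y)$ in the same way, with the rivals at their final markups. No rival markup falls by more than $M_k$ after round $k$, so an individual's best alternative to firm $f$ improves by at most $M_k$. Thus
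\begin{equation}
\label{EQN:Sandwich}
d_l^*(y)\leq d_l(y)\leq d_l^*(y-M_k).
\end{equation}
For the same reason, if $\set{Z}=\set{J}_f$ and all rival markups lie in $[0,M_0]$, the choice probability of $l$ at the common markup $y$ lies in
\begin{equation}
\label{EQN:SandwichCost}
\big[\,d_l^c(y),\ d_l^c(y-M_0)\,\big].
\end{equation}
Finally, Eqn.\ (\ref{EQN:Choice}) gives $D\log d_l\geq-\alpha$.

\subsection{Single-Product Firms}

This case shows the idea in its simplest form.

\begin{proposition}
\label{PROP:Single}
Suppose Assumption \ref{ASS:LogConcave} holds and $J_*=1$. Close product $l$ in the first round $k$ in which $y\,d_l(y)$ has a nonnegative derivative at $y=2M_k$. Then the clock stops no later than the first round with $2\alpha M_k\leq1$, and it returns a $(2/\gamma)$-equilibrium.
\end{proposition}

\begin{proof}
The bound on $D\log d_l$ gives the stopping time. In round $0$, Eqns.\ (\ref{EQN:Start}) and (\ref{EQN:SandwichCost}) give $d_l(2M_0)\leq d_l(0)/20$. By log-concavity, $(D\log d_l)(2M_0)<-1/(2M_0)$, so nothing is closed in that round.

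Suppose $l$ is closed in round $k\geq1$. Its final profit is $\pi=M_kd_l^*(M_k)$. In every round $y\,d_l(y)$ is log-concave, and hence unimodal. For $y\leq2M_k$, the closing rule and Eqn.\ (\ref{EQN:Sandwich}) in round $k$ give
\[
y\,d_l^*(y)\leq y\,d_l(y)\leq2M_kd_l(2M_k)\leq2\pi.
\]
For $y\geq2M_{k-1}$, the failure of the rule in round $k-1$ gives in the same way
\[
y\,d_l^*(y)\leq2M_{k-1}d_l^*(M_{k-1})\leq2\pi/\gamma.
\]
For $2M_k\leq y\leq2M_{k-1}$ we have $y\,d_l^*(y)\leq2M_{k-1}d_l^*(M_k)=2\pi/\gamma$.
\end{proof}

\subsection{Multi-Product Firms}

A multi-product firm's profit need not be quasi-concave \citep{HM96}, and its low-markup products can take customers from its high-markup products. The following rule handles both difficulties. Take $\gamma=12/13$. In round $k$ each firm examines the ratios
\[
\tau_l=\frac{d_l(12M_k)}{d_l(4M_k)},\qquad l\in\set{Z}.
\]
It closes products one at a time, recomputing the ratios after each closure, subject to two requirements:
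\begin{itemize}
\item[(a)] a product is closed only if $\tau_l\geq1/25$;
\item[(b)] the firm ends the round only if $\tau_l\leq1/20$ for all its remaining open products.
\end{itemize}
The gap between the thresholds allows for integration error. If choice probabilities are computed with relative error at most $5\%$, closing a product whenever its computed ratio exceeds $0.045$ satisfies both requirements.

\begin{theorem}
\label{THM:Clock}
Under Assumption \ref{ASS:LogConcave} this rule returns a $150$-equilibrium. It takes at most $n=2+13\log(3\alpha M_0)$ rounds, and at most $2(J+Fn)$ evaluations of a firm's vector of choice probabilities.
\end{theorem}

\begin{proof}
We have $\tau_l\geq e^{-8\alpha M_k}$, which exceeds $1/20$ once $\alpha M_k\leq1/3$. By (b), such a round closes every remaining product. Eqn.\ (\ref{EQN:Start}) forces $\alpha M_0\geq\log20$, and $\log(13/12)>1/13$, so there are at most $n$ rounds. A firm computes its ratios once per round and once after each closure. This gives the number of evaluations.

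Fix a firm $f$. For $l\in\set{J}_f$ and $M>0$ define the random variables
\[
a_l=w_l-\big(\max_{j\notin\set{J}_f}(w_j-m_j)\big)_+,
\qquad
U=\big(\max_{l\in\set{J}_f}(a_l-m_l)\big)_+,
\qquad
A(M)=\max_{l\in\set{J}_f:\,m_l<M}a_l,
\]
where an empty maximum is $-\infty$. By Lemma \ref{LEM:Surplus}, no deviation earns more than $V_f=\Expect(\max_la_l)_+$. We show in four steps that $\hat{\pi}_f(\vec{m})\geq V_f/150$.

\smallskip
{\em Step 1: few individuals place a high value on the low-markup products.} We claim that
\begin{equation}
\label{EQN:Leak}
\Prob(A(M)>13M)\leq\tfrac1{20}\,\Prob(A(M)>3M)\quad\text{for all } M>0.
\end{equation}
Let $\set{Z}=\{l\in\set{J}_f:m_l<M\}$, which we may take to be nonempty. Then $\Prob(A(M)>y)=\sum_{l\in\set{Z}}d_l^*(y)$. If $M_{k+1}<M\leq M_k$, then $\set{Z}$ is the open set at the end of round $k$, and $13M>12M_k$. Requirement (b) and Eqn.\ (\ref{EQN:Sandwich}) give
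\[
d_l^*(13M)\leq d_l(12M_k)\leq\tfrac1{20}d_l(4M_k)\leq\tfrac1{20}d_l^*(3M_k)\leq\tfrac1{20}d_l^*(3M).
\]
If $M>M_0$, then $\set{Z}=\set{J}_f$. Log-concavity makes $d_l^c(y+M_0)/d_l^c(y)$ nonincreasing in $y$. So Eqns.\ (\ref{EQN:Start}) and (\ref{EQN:SandwichCost}) give
\[
d_l^*(13M)\leq d_l^c(3M+M_0)\leq\tfrac1{20}d_l^c(3M)\leq\tfrac1{20}d_l^*(3M).
\]
Summing over $l\in\set{Z}$ proves Eqn.\ (\ref{EQN:Leak}) in both cases.

\smallskip
{\em Step 2: each markup is small relative to the value that its product adds.} Number the firm's products $1,2,\dotsc$ in reverse order of closing. Then $m_1\leq m_2\leq\dotsb$, and the open set just before $l$ was closed was $\{1,\dotsc,l\}$. Take $d_l$ and $d_l^*$ at that moment, and write $M=m_l$. Log-concavity and (a) give
\[
d_l(0)^{2/3}d_l(12M)^{1/3}\leq d_l(4M)\leq25\,d_l(12M),
\]
so $d_l(0)\leq125\,d_l(12M)$. By Eqn.\ (\ref{EQN:Sandwich}), $d_l^*(0)\leq125\,d_l^*(11M)$.

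Let $b_l=\max_{j<l}a_j$ and
\[
g(y,t)=\Prob\big(a_l-t>\max\{y,b_l\}\big).
\]
This is the choice probability of $l$ when the firm offers $l$ at markup $y+t$ and products $1,\dotsc,l-1$ at markup $y$, against the final rival markups. Thus $g$ is log-concave and nonincreasing in $t$, and $g(y,0)=d_l^*(y)$. For $t\geq0$ we have $g(11M,0)\geq g(0,0)/125\geq g(0,t)/125$, and so
\[
g\big(3M,\tfrac8{11}t\big)\geq g(11M,0)^{3/11}g(0,t)^{8/11}\geq125^{-3/11}g(0,t).
\]
Define $\Delta_l(y)=\int_0^\infty g(y,t)\,dt=\Expect(a_l-\max\{y,b_l\})_+$. Integrating over $t$ gives
\begin{equation}
\label{EQN:Flat}
\Delta_l(3m_l)\geq\tfrac8{11}\,125^{-3/11}\Delta_l(0)\geq0.194\,\Delta_l(0).
\end{equation}

\smallskip
{\em Step 3: individuals keep a fixed share of $V_f$.} The random intervals $I_l=[b_l,a_l)\cap(0,\infty)$ are disjoint, and their union is $\{y:0<y<\max_la_l\}$. Writing $|\cdot|$ for length, $\Delta_l(y)=\Expect|I_l\cap(y,\infty)|$ for $y\geq0$. In particular $\sum_l\Delta_l(0)=V_f$. Let
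\[
Y=\bigcup_l\big(I_l\cap(3m_l,\infty)\big).
\]
By Eqn.\ (\ref{EQN:Flat}), $0.194\,V_f\leq\Expect|Y|\leq V_f$.

If $y\in I_l$, then $l$ is the first product with $a_l>y$, so it has the smallest markup among such products. Hence $Y=\{y>0:A(y/3)>y\}$. Every $y\in Y$ satisfies $U>2y/3$, so $U\geq\frac23|Y|$. We conclude that
\begin{equation}
\label{EQN:Y}
\Expect U\geq\tfrac23\,\Expect|Y|,
\qquad
\int_0^\infty\Prob(A(M)>3M)\,dM=\tfrac13\,\Expect|Y|.
\end{equation}

\smallskip
{\em Step 4: the firm's profit.} An individual with $U>13M$ buys a product $l\in\set{J}_f$ with $a_l>13M$. If also $A(M)\leq13M$, then $m_l\geq M$. So the firm collects a markup of at least $M$ with probability at least $\Prob(U>13M)-\Prob(A(M)>13M)$. Integrating over $M$ and using Eqns.\ (\ref{EQN:Leak}) and (\ref{EQN:Y}),
\[
\hat{\pi}_f(\vec{m})\geq\frac{\Expect U}{13}-\frac{\Expect|Y|}{60}
\geq\frac{9}{260}\,\Expect|Y|
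\geq\frac{9\times0.194}{260}\,V_f
\geq\frac{V_f}{150}.\qedhere
\]
\end{proof}

For normal $\bb$ the starting markup is explicit. Suppose every $u_j(\bb,0)$ has variance and absolute mean at most $B$. Then $\Expect e^{u_j(\bb,0)}\leq e^{3B/2}$, so $d_l^c(M)\leq e^{3B/2-\alpha M}$. Jensen's inequality gives $d_l^c(0)\geq e^{-5B/2}/(J+1)$. Thus Eqn.\ (\ref{EQN:Start}) holds with
\[
\alpha M_0=4B+\log\big(20(J+1)\big),
\]
and the number of rounds is logarithmic in this quantity.

\section{Limits on Other Methods}
\label{SEC:Limits}

This section gives markets in which $C$-equilibria do not exist unless $C$ is large. They have finitely many consumer types, zero costs, and a common price coefficient. They satisfy Assumptions \ref{ASS:Utility} and \ref{ASS:Bounded} with $r=1$.

\subsection{Controlling the Logit Errors}

Type $s$ has utility $u_j=\alpha(w_{sj}-p_j)$, and we call $w_{sj}$ its {\em value} for product $j$. Any value not specified below is $-1$. The types have positive weights with total $\Omega$. We do not normalize the weights, since doing so would only rescale all profits.

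The {\em net value} of product $j$ is $w_{sj}-p_j$, and that of the outside good is $0$. An option {\em contends} for a type if its net value is less than $1$ below the largest net value. A product with value $-1$ never contends.

\begin{lemma}
\label{LEM:Noise}
Let $\bar{w}\geq0$ be an upper bound on all values, let $\delta>0$, and set
\[
\alpha=\max\Big\{1,\ \log\frac{(J+1)(1+\Omega)(1+\bar{w})}{\delta}\Big\}.
\]
At every $\vec{p}\geq\vec{0}$, each type chooses a non-contending option with probability at most $\delta$. The total revenue from such choices is also at most $\delta$.
\end{lemma}

\begin{proof}
A non-contending option is chosen with probability at most $e^{-\alpha}$. Product $j$ is also chosen with probability at most $e^{-\alpha(p_j-\bar{w})}$. Use the first bound when $p_j\leq1+\bar{w}$ and the second otherwise. Since $\alpha\geq1$, a non-contending product earns at most $(1+\bar{w})e^{-\alpha}$ per unit weight. Summing gives both claims.
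\end{proof}

Both examples take $\alpha$ from this lemma, with $\bar{w}$ equal to the largest value.

\subsection{Many Firms}

\begin{example}
\label{EX:Crowd}
Let $F\geq3$ and $1\leq C<F-1$. There are $F$ single-product firms: a firm $A$ and its rivals $i=1,\dotsc,F-1$. Take $\delta=1/L$ and the following types.
\begin{center}
\upshape
\begin{tabular}{lccc}
Type & Weight & Value for $A$ & Value for rivals \\ \hline
Bargain hunters & $L$ & $2$ & \\
Shoppers & $1$ & $L^2+4$ & $L^2$ for each \\
Loyal to $i$ & $L^{-3}$ & & $L^3+1$ for $i$ \\ \hline
\end{tabular}
\end{center}
For all sufficiently large $L$, this market has no $C$-equilibrium.
\end{example}

If $A$ serves the bargain hunters, its rivals retreat to their loyal customers, and $A$ would rather exploit the shoppers. If $A$ exploits the shoppers, some rival gains a factor of about $F-1$ by undercutting it.

\begin{proof}
Suppose $\vec{p}$ is a $C$-equilibrium. Firm $A$ can earn at least $(1-\delta)L$ by charging $1$. Each rival can earn at least $1-\delta$ by charging $L^3$.

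Suppose first that $p_A<3$. No rival contends for the shoppers, so rival $i$ earns at most $p_iL^{-3}+\delta$. This is at least $(1-\delta)/C$, which forces $p_i\geq L^2$ for large $L$. Firm $A$ earns at most $3L+4$, and would earn at least $(1-\delta)L^2$ by charging $L^2$. This is impossible for large $L$.

Suppose now that $p_A\geq3$. Then $A$ does not contend for the bargain hunters. Its profit is at least $(1-\delta)L/C$, so it contends for the shoppers and
\begin{equation}
\label{EQN:pA}
p_A\geq(1-\delta)L/C-\delta.
\end{equation}
Any rival that contends for the shoppers charges less than $p_A$. A rival that contends for its loyal customers collects at most $2$ from them. Hence some rival earns at most $p_A/(F-1)+3$.

Because $A$ contends, every option gives the shoppers a net value below $L^2+5-p_A$. By charging $p_A-6$, that rival would be the only contender for them and would earn at least $(1-\delta)(p_A-6)$. Thus
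\[
C\geq\frac{(1-\delta)(p_A-6)}{p_A/(F-1)+3}.
\]
By Eqn.\ (\ref{EQN:pA}), the right side tends to $F-1$ as $L\to\infty$, a contradiction.
\end{proof}

Together with Theorem \ref{THM:Existence}, this determines the best general guarantee for single-product firms up to a logarithm.

\begin{corollary}
Let $C_F$ be the infimum of the numbers $C$ such that every market with $F$ single-product firms satisfying Assumption \ref{ASS:Utility} with $r=1$ has a $C$-equilibrium. Then
\[
F-1\leq C_F\leq2F\log(eF).
\]
\end{corollary}

\subsection{Many Products}

With two firms, a long product line can play the role of the many rivals.

\begin{example}
\label{EX:Duopoly}
Let $L>15$ be an integer and $n=L^3$. Firm $A$ has one product, and firm $B$ has products $1,\dotsc,n$. Set
\[
G=2^n+6,\qquad H=L^2(G+5),\qquad H'=2L(H+1),\qquad\delta=\frac1{4L},
\]
and take the following types.
\begin{center}
\upshape
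\begin{tabular}{lccc}
Type & Weight & Value for $A$ & Value for $B$'s products \\ \hline
Bargain hunters & $L$ & $2$ & \\
Segment $i=1,\dotsc,n$ & $2^{-i}$ & $2^i+5$ & $2^i+1$ for product $i$ \\
Shoppers & $L^2/H$ & $H+4$ & $H$ for each \\
Loyal to $B$ & $1/H'$ & & $H'+1$ for each \\ \hline
\end{tabular}
\end{center}
This market has no $C$-equilibrium with $C<L/15=J_*^{1/3}/15$.
\end{example}

\begin{proof}
Suppose $\vec{p}$ is such an equilibrium, and let $q$ be $B$'s lowest price. Firm $A$ can earn at least $(1-\delta)L$ by charging $1$. Firm $B$ can earn at least $1-\delta$ by charging $H'$ for everything. In each of three cases we find a deviation that gains a factor of at least $L/15$.

{\em Case 1: $p_A<3$.} Firm $B$ can contend only for its loyal customers, so it earns at most $(q+1)/H'+\delta$. This is at least $(1-\delta)/L$. Hence $(q+1)/H'\geq1/(2L)$, that is, $q\geq H$. Firm $A$ earns at most $3(L+2)+\delta\leq4L$, and would earn at least $(1-\delta)L^2$ by charging $H$.

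{\em Case 2: $p_A\geq3$ and $\min\{p_A,q\}<G$.} Firm $A$ does not contend for the bargain hunters. It contends for segment $i$ only if $p_A<2^i+6$. These segments yield at most $12$ if $p_A\leq12$, and at most $2p_A/(p_A-6)\leq4$ otherwise. It contends for the shoppers only if $p_A<q+5$. In that event $p_A<G+5$, so the shoppers yield at most $1$. Thus $A$ earns at most $14$, while it could earn $(1-\delta)L\geq14L/15$.

{\em Case 3: $\min\{p_A,q\}\geq G$.} Firm $B$ contends for no segment. It earns at most
\[
\frac{L^2(H+1)}{H}+\frac{H'+2}{H'}+\delta\leq2L^2.
\]
If it charged $2^i$ for each product $i$, that product would be the only contender for segment $i$. Firm $B$ would then earn at least $(1-\delta)L^3$.
\end{proof}

In this example Assumption \ref{ASS:Bounded} holds with $\bar{\alpha}=\alpha=O(L^3)$ and $T=H'+2$, so that $\log N=O(L^3)$. For two firms, therefore, the factor $J_*$ in Theorem \ref{THM:Existence} cannot be replaced by $o(J_*^{1/3})$, and the factor $\log N$ in Theorem \ref{THM:Target} cannot be replaced by $o((\log N)^{1/3})$. The exact exponents remain open.

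\begin{thebibliography}{99}

\bibitem[Aksoy-Pierson et al.(2013)]{AAF13}
Aksoy-Pierson, M., G. Allon, and A. Federgruen (2013). Price competition under mixed multinomial logit demand functions. {\em Management Science} 59, 1817--1835.

\bibitem[Ausubel(2006)]{Ausubel06}
Ausubel, L. M. (2006). An efficient dynamic auction for heterogeneous commodities. {\em American Economic Review} 96, 602--629.

\bibitem[Berry et al.(1995)]{BLP95}
Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. {\em Econometrica} 63, 841--890.

\bibitem[Bertsekas(1988)]{Bertsekas88}
Bertsekas, D. P. (1988). The auction algorithm: A distributed relaxation method for the assignment problem. {\em Annals of Operations Research} 14, 105--123.

\bibitem[Caplin and Nalebuff(1991)]{CN91}
Caplin, A. and B. Nalebuff (1991). Aggregation and imperfect competition: On the existence of equilibrium. {\em Econometrica} 59, 25--59.

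\bibitem[Caragiannis et al.(2015)]{CCK15}
Caragiannis, I., X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, and A. A. Voudouris (2015). Efficiency and complexity of price competition among single-product vendors. arXiv:1502.03945.

\bibitem[Caragiannis et al.(2011)]{CFGS11}
Caragiannis, I., A. Fanelli, N. Gravin, and A. Skopalik (2011). Efficient computation of approximate pure Nash equilibria in congestion games. arXiv:1104.2690.

\bibitem[Conlon and Gortmaker(2020)]{CG20}
Conlon, C. and J. Gortmaker (2020). Best practices for differentiated products demand estimation with PyBLP. {\em RAND Journal of Economics} 51, 1108--1161.

\bibitem[Guruswami et al.(2005)]{GHK05}
Guruswami, V., J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry (2005). On profit-maximizing envy-free pricing. In {\em Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms}, 1164--1173.

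\bibitem[Hajiaghayi and Shin(2026)]{HS26}
Hajiaghayi, M. and S. Shin (2026). Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216.

\bibitem[Hanson and Martin(1996)]{HM96}
Hanson, W. and K. Martin (1996). Optimizing multinomial logit profit functions. {\em Management Science} 42, 992--1003.

\bibitem[Morrow and Skerlos(2010a)]{MS10}
Morrow, W. R. and S. J. Skerlos (2010a). Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed logit demand: A technical framework for analysis and efficient computational methods. arXiv:1012.5836.

\bibitem[Morrow and Skerlos(2010b)]{MS10b}
Morrow, W. R. and S. J. Skerlos (2010b). On the existence of Bertrand-Nash equilibrium prices under logit demand. arXiv:1012.5832.

\bibitem[Morrow and Skerlos(2011)]{MS11}
Morrow, W. R. and S. J. Skerlos (2011). Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand. {\em Operations Research} 59, 328--345.

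\bibitem[Nevo(2000)]{Nevo00}
Nevo, A. (2000). Mergers with differentiated products: The case of the ready-to-eat cereal industry. {\em RAND Journal of Economics} 31, 395--421.

\bibitem[Nocke and Schutz(2018)]{NS18}
Nocke, V. and N. Schutz (2018). Multiproduct-firm oligopoly: An aggregative games approach. {\em Econometrica} 86, 523--557.

\bibitem[Pr\'ekopa(1973)]{Prekopa73}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Scientiarum Mathematicarum} 34, 335--343.

\bibitem[van de Geer and den Boer(2022)]{GB22}
van de Geer, R. and A. V. den Boer (2022). Price optimization under the finite-mixture logit model. {\em Management Science} 68, 7480--7496.

\bibitem[Varian(1980)]{Varian80}
Varian, H. R. (1980). A model of sales. {\em American Economic Review} 70, 651--659.

\bibitem[Zhu et al.(2026)]{ZHT26}
Zhu, H., T. He, and M. Tawarmalani (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

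\end{thebibliography}

\end{document}
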